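# Tight sampling bounds for expected utility knapsack under bounded variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Ahmed solve the expected utility knapsack problem by sample average approximation (SAA) followed by a greedy algorithm. We determine how far each step can be improved. Under their assumptions, that item values have a positive floor and bounded variance, we find the worst-case relative error of SAA for every strictly increasing concave utility. The result is tight up to constant factors, at fixed confidence and with at least logarithmically many scenarios. For the utility $t^p$, $0<p<1$, on $n$ items, a small fixed error takes $\Theta(n^{\max\{1/2,\,p/(2-p)\}})$ scenarios. If the sampled values are clipped, $\Theta(\log n)$ scenarios suffice, and no method can use fewer. For general increasing submodular functions with monotonicity parameter at least $\alpha>1$, we show that the best polynomial-time ratio is $1-1/\max\{e,\alpha\}$ unless P = NP. The ratio $1-e^{-\alpha}$ claimed earlier is false.

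*Keywords:* Knapsack problem, Utility maximization, Sample average approximation, Submodularity, Lower bounds

## 1. Introduction

This paper proves matching lower and upper bounds for the sampling approach to the expected utility knapsack problem. There are $n$ items with random values $\tilde a_i$ and positive integer weights $b_i\le B$. Writing $x(S)=\sum_{i\in S}x_i$, the problem is

$$\mathrm{OPT}=\max\{F(S):=\mathbb E[f(\tilde a(S))]\mid b(S)\le B\},\tag{SP}$$

where the utility $f$ is concave and strictly increasing. SAA draws independent scenarios $a_1,\dots,a_N$ of $\tilde a$ and solves

$$\max\Big\{F^N(S):=\frac1N\sum_{j=1}^N f(a_j(S))\ \Big|\ b(S)\le B\Big\}.\tag{SA}$$

Yu and Ahmed [1] assume that every nonempty set has utility at least one in every scenario, and that the variances of the $\tilde a_i$ are bounded by a constant. For relative error $\epsilon$ and failure probability $O(\gamma)$, their Theorem 8 uses $O(n^2(n+\log\frac1\gamma)/\epsilon^2)$ scenarios. They then apply a greedy algorithm, for which they state the ratio $1-e^{-\alpha}$, where $\alpha>1$ measures strict monotonicity. We give one set of results for each step.

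**The sample size of SAA:** Under the same assumptions, Theorem 3 gives the worst-case error at fixed confidence, up to constant factors, as an explicit functional of $f$. For $f(t)=t^p$ with $0<p<1$, and for small $\epsilon$ and $\gamma$, the necessary and sufficient sample size has order

$$N^*=\frac{\log(n/\gamma)}{\epsilon^2}+\frac{\sqrt n}{\epsilon^{3/2}}+\frac{(n/\gamma)^{p/(2-p)}}{\epsilon^{2/(2-p)}}\tag{1}$$

(Theorem 9). The lower bounds use independent two-point values, while the upper bounds allow arbitrary dependence.

The first term of (1) is the usual statistical cost, and the third comes from a single large outlier. The second is combinatorial, and its exponent does not depend on $p$. Suppose that each item is worth $1$, plus $k$ with probability $1/k^2$. In $k$ scenarios about $n/k$ items show an outlier. If $n\ge k^2$, then SAA can fill a knapsack of size $k$ with such items, and it sees their total value double in a constant fraction of the scenarios. This effect dominates for $p<2/3$. Clipping the sample removes the second and third terms (Theorem 13).

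**The value of strict monotonicity:** For increasing submodular functions with parameter at least $\alpha$, the approximation threshold over a knapsack is $1-1/\max\{e,\alpha\}$ (Theorem 12). In particular, the parameter gives no gain over $1-1/e$ until it exceeds $e$. The value-oracle form of this bound is unconditional and disproves Theorem 6 of [1].

We end the introduction with related work. Sample sizes logarithmic in the number of feasible solutions go back to Kleywegt et al. [2]. Bugg and Aswani [3] obtain sample sizes logarithmic in the dimension for certain Lipschitz problems with budget constraints. Our use of contraction is in the same spirit. Oliveira and Thompson [4] and Liu and Tong [5] give general upper bounds for SAA under heavy tails, and Guigues et al. [6] give convex examples in which SAA needs a sample size linear in the dimension.

It is known that outliers make sample means suboptimal; see Catoni [7] and, for optimization, Bartl and Mendelson [8] and Yang and Yuan [9]. Our example for the third term of (1) adapts the single-outlier example of [7, 8]. Clipping at levels learned from half of the sample is also standard [10]. To our knowledge, the second term of (1) and the characterization for all utilities are new. Ratios above $1-1/e$ are known under other structure, namely for sums of concave functions of linear forms [11, 12] and for bounded curvature [13]. Theorem 12 does not affect those results.

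## 2. Sample Average Approximation

For continuous $f$, the assumptions of [1] take the following form after the values are rescaled. All instances of (SP) below satisfy them.

**Assumption 1.** The function $f:\mathbb R_+\to\mathbb R_+$ is continuous, concave and strictly increasing, with $f(0)=0$ and $f(1)=1$. Every item has $\tilde a_i\ge1$ and $\mathrm{Var}[\tilde a_i]\le V$, where $V>0$ is a constant.

The *loss* of a feasible set $S$ is $\mathrm{OPT}/F(S)-1$. Let $\mathrm{err}_f(n,N,\gamma)$ be the infimum of the numbers $\epsilon$ with the following property: on every instance with $n$ items, with probability at least $1-\gamma$, all optimal solutions of (SA) have loss at most $\epsilon$. Our lower bounds hold however ties in (SA) are broken.

Logarithms are natural. We write

$$\ell=\log(en),\qquad A=\sqrt{\ell/N},\qquad h_k(x)=\frac{f(k+x)}{f(k)}-1 .$$

The function $h_k$ is concave and strictly increasing with $h_k(0)=0$, so it is subadditive. It is nonincreasing in $k$. By concavity of $f$,

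$$\frac{|f(s)-f(t)|}{f(k)}\le h_k(|s-t|)\le\frac{|s-t|}{k}\qquad\text{for all } s,t\ge k.\tag{2}$$

Since $\tilde a(S)/|S|$ has variance at most $V$, it follows that $f(\tilde a(S))/f(|S|)$ does too.

**Definition 2.** For an integer $k\in[1,n]$ and a real $d\in[1,\ell]$, let

$$L_k=\log\frac{en}{k},\qquad z_k(d)=\sqrt{N/d}\;e^{L_k/(2d)},\qquad M=\max\{1,kd/N\}.$$

Define

$$\Delta=\Delta_f(n,N)=\max_{k,d}\ \frac{kd}{NM}\,h_k\big(Mz_k(d)\big).$$

Informally, about $k$ items can each show $d$ outliers of size $z_k(d)$ in the sample. A scenario that contains such outliers contains about $M$ of them. The quantity $\Delta$ is the largest spurious relative gain that they can produce.

**Theorem 3.** *Under Assumption 1, for $n\ge16$ and $N\ge\ell$,*

$$c\,(A+\Delta)\ \le\ \mathrm{err}_f(n,N,1/10)\ \le\ C\,(A+\Delta).$$

*Here $C$ depends only on $V$, and $c>0$ depends only on $V$ and $f(2)$.*

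### 2.1. Proof of Theorem 3: the lower bound

The term $A$ comes from a standard testing argument, which applies to every method.

**Lemma 4.** *Let $n\ge16$, $N\ge1$ and $0<\gamma\le1/10$. For every method that selects a feasible set from $N$ scenarios, there is an instance on which, with probability greater than $\gamma$, its loss is at least $c\min\{1,\sqrt{\log(n/\gamma)/N}\}$. Here $c>0$ depends only on $V$ and $f(2)$.*

*Proof.* Let $\Lambda=\max\{\log n,\log\frac1\gamma\}$ and $\eta=\frac1{10}\min\{1,\sqrt{\Lambda/N}\}$. Take $B=1$, unit weights, and independent values in $\{1,1+\sqrt V\}$. In instance $i$, item $i$ takes the larger value with probability $\frac12+\eta$, and every other item does so with probability $\frac12$. Any answer other than $\{i\}$ has loss at least $\eta\theta/(1+\theta/2)$, where
$$\theta=h_1(\sqrt V)\ge\min\{1,\sqrt V\}(f(2)-1).$$

The Kullback–Leibler divergence between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. So the divergence between the samples from any two instances is at most $9N\eta^2\le\Lambda/10$. We use two testing inequalities [14, Chapter 2].

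If $\Lambda=\log n$, Fano's inequality shows that the average error probability is at least $1-(\Lambda/10+\log2)/\log n\ge0.65$. If $\Lambda=\log\frac1\gamma$, the Bretagnolle–Huber inequality shows that the error probabilities on instances 1 and 2 sum to at least $\frac12e^{-\Lambda/10}=\frac12\gamma^{1/10}>2\gamma$. Since $\Lambda\ge\frac12\log(n/\gamma)$, the lemma follows. $\square$

The main construction realizes $\Delta$.

**Lemma 5.** *There are $C_1,c_1>0$, depending only on $V$, such that the following holds. If $n\ge16$, $N\ge\ell$ and $\Delta\ge C_1A$, then on some instance with independent values, with probability at least $3/4$, every optimal solution of (SA) has loss at least $c_1\Delta$.*

*Proof.* Let $\kappa=\min\{1,4\sqrt V\}/160$ and $C_1=\max\{10,\,40\sqrt V/\kappa\}$. Let $(k,d)$ attain $\Delta$, and put $z=z_k(d)$, $D=\lfloor d\rfloor$ and $\rho=e^{-L_k/d}$. By (2), $\Delta\le dz/N\le A\rho^{-1/2}$, so $\rho\le1/100$. Hence
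$$q:=100/z^2=100\,d\rho/N\le1.$$

Set $B=k$ and $x=\sqrt V z/10$. Take $n-1$ independent *risky* items of weight one. Each has value $1+x$ with probability $q$, which we call a *hit*, and value $1$ otherwise. Its variance is at most $qx^2=V$. Since $z\ge1/A$, Jensen's inequality and (2) show that every feasible set $S$ of risky items satisfies

$$F(S)\le f(k)(1+qx)\le f(k)(1+10\sqrt V A).\tag{3}$$

We claim that with probability at least $3/4$, some set $S$ of $k$ risky items satisfies

$$F^N(S)\ge f(k)(1+\kappa\Delta).\tag{4}$$

Call an item *lucky* if it has at least $D$ hits. Fix $D$ disjoint blocks of $\lfloor N/D\rfloor\ge N/(2d)$ scenarios each. An item has a hit in a given block with probability at least $1-e^{-50\rho}\ge25\rho$. It is therefore lucky with probability at least
$$(25\rho)^D\ge25\rho^d=25k/(en).$$
The number of lucky items is binomial with mean at least $8k$. By Chebyshev's inequality, it is less than $k$ with probability at most $8/49<1/6$.

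Condition on the number of hits of each item, and suppose that there are at least $k$ lucky items. Let $S$ consist of the first $k$ of them, and mark $D$ hits of each uniformly at random. The marked positions are independent uniform $D$-subsets of the scenarios. So the number $Y_j$ of marks in scenario $j$ is binomial with parameters $k$ and $D/N$. We have $\sum_jY_j=kD$ and
$$\mathbb E\sum_jY_j^2\le kD(1+kD/N)\le2MkD.$$
With conditional probability at least $9/10$, therefore, $\sum_jY_j^2\le20MkD$. In that case the scenarios with $Y_j\le40M$ contain at least $kD/2\ge kd/4$ marks. For those scenarios, concavity gives $h_k(xY_j)\ge Y_j\,h_k(40Mx)/(40M)$. Thus

$$\frac{F^N(S)}{f(k)}-1\ge\frac1N\sum_jh_k(xY_j)\ge\frac{kd}{160NM}\,h_k(4\sqrt VMz)\ge\kappa\Delta .$$

Since $\frac56\cdot\frac9{10}=\frac34$, the claim holds.

Now add one *safe* item of weight $k$ and deterministic value $w\ge k$, where $f(w)=f(k)(1+\kappa\Delta/2)$. Such a $w$ exists because $f$ is continuous and, by (4), takes a larger value. The safe item fills the knapsack. When (4) holds, every optimal solution of (SA) therefore consists of risky items. We have $10\sqrt VA\le\kappa\Delta/4$ and $A\le1$, so by (3) its loss is at least $\kappa\Delta/(4+40\sqrt V)$. $\square$

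Lemma 4 gives $\mathrm{err}_f(n,N,1/10)\ge cA$. This proves the lower bound when $\Delta<C_1A$, and Lemma 5 proves it otherwise.

### 2.2. Proof of Theorem 3: the upper bound

We bound the deviation over all nonempty sets, feasible or not:

$$U=\max_{S\ne\emptyset}\frac{|F^N(S)-F(S)|}{f(|S|)}.$$

Let $U^*\le U$ be the term of this maximum at a fixed optimal set of (SP). Both $F(S)$ and $F^N(S)$ are at least $f(|S|)$. Hence every $\beta$-approximate solution $S$ of (SA) satisfies

$$\beta\,\mathrm{OPT}\le(1+U^*)(1+U)F(S).\tag{5}$$

As in classical proofs of Fuk–Nagaev inequalities, we treat moderate and large values separately. Given centers $m_i\ge1$ and a radius $\tau$, let $\bar a_i$ be the point of $[m_i-\tau,m_i+\tau]$ nearest to $\tilde a_i$. Then $\bar a_i\ge1$. Let $\bar F$, $\bar F^N$ and $\bar U$ be defined from these *clipped* values.

**Lemma 6.** *If $0<\tau\le2/A$ and $\mathbb E(\tilde a_i-m_i)^2\le W$ for all $i$, then $\mathbb E\bar U\le C\sqrt{W+1}\,A$ for an absolute constant $C$.*

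*Proof.* We use symmetrization, the Sudakov–Fernique inequality and Gaussian concentration; see [15].

Put $\xi_{ji}=\bar a_{ji}-m_i$ and $t_{Sj}=\xi_j(S)/|S|$, and let $Q=\max_i\sum_j\xi_{ji}^2$. Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb Ee^{Q/\tau^2}\le n\,e^{2NW/\tau^2}$. By Jensen's inequality,

$$\mathbb EQ\le2NW+\tau^2\log n\le(2W+4)N.\tag{6}$$

For $|S|=k$, let $f_k(s)$ equal $f(s)$ for $s\ge k$ and $sf(k)/k$ for $s<k$. The function $\phi_S(t)=f_k(m(S)+kt)/f(k)$ is concave and 1-Lipschitz on $\mathbb R$, and $\phi_S(t_{Sj})=f(\bar a_j(S))/f(k)$. Let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^N$. Symmetrization gives

$$\mathbb E\bar U\le\frac{\sqrt{2\pi}}N\,\mathbb E\max_S\Big|\sum_j\zeta_j\big(\phi_S(t_{Sj})-\phi_S(0)\big)\Big|.$$

By (6), it is enough to fix the sample and show that the expectation over $\zeta$ of this maximum is $O(\sqrt{Q\ell})$.

Contraction does not apply directly, because $\phi_S$ depends on $S$. We write

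$$\phi_S(t)-\phi_S(0)=\int(t-\theta)_+\,d\nu_S(\theta)+\int(-t-\theta)_+\,d\nu'_S(\theta).$$

Here $\nu_S$ is the signed measure on $[0,\infty)$ made of an atom $\phi_S'(0+)$ at zero and the second derivative of $\phi_S$ on $(0,\infty)$. The measure $\nu'_S$ is defined in the same way from $\phi_S(-t)$. Each has total variation at most 3. We treat the first integral. The second is handled by replacing $\xi$ with $-\xi$.

Let $v_{S,\theta}=((t_{Sj}-\theta)_+)_{j\le N}$. Its Euclidean norm is at most $\sqrt Q$. The function $\Phi(\theta)=\sum_{i,j}(\xi_{ji}-\theta)_+^2$ decreases continuously from $\Phi(0)\le nQ$ to zero. So there is a set $\Theta\ni0$ of at most $n^2+1$ points such that $\Phi(\theta^-)-\Phi(\theta)\le Q/n$ for all $\theta\ge0$, where $\theta^-$ is the largest point of $\Theta$ not exceeding $\theta$.

The function $\psi(t)=(t-\theta^-)_+^2-(t-\theta)_+^2$ is convex, and it is at least $((t-\theta^-)_+-(t-\theta)_+)^2\ge0$. Since $t_{Sj}$ is an average of some of the $\xi_{ji}$,

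$$\|v_{S,\theta^-}-v_{S,\theta}\|^2\le\sum_j\psi(t_{Sj})\le\sum_{i,j}\psi(\xi_{ji})\le Q/n.$$

Hence $\int v_{S,\theta}\,d\nu_S=\int v_{S,\theta^-}\,d\nu_S+r_S$ with $\|r_S\|\le3\sqrt{Q/n}$. There are fewer than $2^n$ sets, so $\mathbb E\max_S|\langle\zeta,r_S\rangle|=O(\sqrt Q)$.

The remaining part contributes at most $3\max_{\theta\in\Theta}\Gamma_\theta$, where $\Gamma_\theta=\max_S|\langle\zeta,v_{S,\theta}\rangle|$. The map $t\mapsto(t-\theta)_+$ is 1-Lipschitz and vanishes at zero. Adding the zero vector to the index set and applying Sudakov–Fernique gives

$$\mathbb E\Gamma_\theta\le2\,\mathbb E\max_S\Big|\sum_j\zeta_jt_{Sj}\Big|=2\,\mathbb E\max_i\Big|\sum_j\zeta_j\xi_{ji}\Big|\le2\sqrt{2Q\log(2n)}.$$

Each $\Gamma_\theta$ is $\sqrt Q$-Lipschitz in $\zeta$. By Gaussian concentration, taking the maximum over $\Theta$ adds at most $\sqrt{2Q\log(n^2+1)}$ to this bound. The total is $O(\sqrt{Q\ell})$. $\square$

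The next lemma shows that no pattern of outliers is worse, beyond a constant factor, than those described by Definition 2.

**Lemma 7.** *$\mathbb EU\le C(A+\Delta)$, where $C$ depends only on $V$.*

*Proof.* Clip with $m_i=\mathbb E\tilde a_i$ and $\tau=2/A$. Let $y_{ji}=|a_{ji}-m_i|$ if this exceeds $\tau$, and $y_{ji}=0$ otherwise. Then $|a_{ji}-\bar a_{ji}|\le y_{ji}$, $\mathbb Ey_{ji}^2\le V$ and $\mathbb Ey_{ji}\le V/\tau$. Define

$$H_k=\max_{|S|=k}\frac1N\sum_jh_k(y_j(S)).$$

By (2), $|F^N(S)-\bar F^N(S)|\le f(|S|)H_{|S|}$ and $|F(S)-\bar F(S)|\le f(|S|)V/\tau$. If $k\le k'<2k$, then $h_{k'}\le h_k$, and every $k'$-set is a union of two $k$-sets. Subadditivity gives $H_{k'}\le2H_k$. Therefore

$$U\le\bar U+V/\tau+2\max_kH_k,\tag{7}$$

where $k$ now ranges over the powers of two in $[1,n]$.

Fix such a $k$. Write $L=L_k$, $z(d)=z_k(d)$ and $t=N\Delta/k$. We first find a concave nondecreasing function $g$ with $g(0)=0$ and

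$$h_k\le\Delta+g,\qquad g(z(d))\le t/d\quad\text{for all }d\in[1,\ell].\tag{8}$$

If $h_k\le\Delta$ everywhere, take $g=0$. Otherwise let $h_k(u)=\Delta$ and take $g(y)=\min\{h_k(y),\Delta y/u\}$. By concavity $g=h_k$ on $[u,\infty)$, which gives the first inequality. If $kd\le N$, the definition of $\Delta$ gives $h_k(z(d))\le t/d$. If $kd>N$, it gives $h_k(kd\,z(d)/N)\le\Delta$. Then $kd\,z(d)/N\le u$, so $\Delta z(d)/u\le t/d$. This proves (8).

Since $g$ is subadditive,
$$H_k\le\Delta+\frac1N\max_{|S|=k}\sum_{i\in S}\sum_jg(y_{ji}).$$
An entry $y>z(1)$ satisfies $g(y)\le ty/z(1)\le ty^2/z(1)^2=\Delta y^2/(en)$. Let $Z_i$ be the sum of $g(y_{ji})$ over those $j$ with $y_{ji}\le z(1)$, and let $T_k=\max_{|S|=k}Z(S)/(kt)$. Then

$$H_k\le\Delta\Big(1+T_k+\frac1{enN}\sum_{i,j}y_{ji}^2\Big).\tag{9}$$

The last term in parentheses does not depend on $k$, and its mean is at most $V$.

It remains to bound $T_k$. The function $z(d)$ is continuous and $z(\ell)\le\sqrt e/A<\tau$. So every nonzero entry $y\le z(1)$ equals $z(d)$ for some $d\in[1,\ell]$. By (8),

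$$e^{Lg(y)/t}-1\le e^{L/d}-1\le\frac Ld\,e^{L/d}=\frac{Ly^2}N .$$

The scenarios are independent, so $\mathbb Ee^{LZ_i/t}\le(1+LV/N)^N\le e^{LV}$. By convexity of the exponential,
$$\mathbb Ee^{LT_k}\le\frac1k\sum_{i=1}^n\mathbb Ee^{LZ_i/t}\le e^{L(V+1)}.$$
For $x\ge1$, Markov's inequality and a union bound over the powers of two give

$$\Pr\{\max_kT_k>V+1+x\}\le\sum_k\Big(\frac k{en}\Big)^x\le2e^{-x}.$$

Thus $\mathbb E\max_kT_k\le V+3$, and (9) gives $\mathbb E\max_kH_k\le(2V+4)\Delta$. Now use (7) and Lemma 6. $\square$

By Chebyshev's inequality, $U^*\le\sqrt{20V}A$ with probability at least $19/20$. By Markov's inequality, $U\le20\,\mathbb EU$ with probability at least $19/20$. Since $A\le1$, inequality (5) and Lemma 7 complete the proof of Theorem 3. $\square$

### 2.3. Power, exponential and logarithmic utility functions

For power utility we can also determine the dependence on $\gamma$. We need the following inequalities of Einmahl and Li [16, inequality (3.4) and Theorem 4 of the arXiv version], stated for the maximum norm.

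**Lemma 8 ([16]).** *Let $X_1,\dots,X_N$ be i.i.d. centered random vectors whose coordinates have variance at most $V$. Let $Z=\|\sum_jX_j\|_\infty$. For $y>0$,*

$$\Pr\{Z\ge2\mathbb EZ+y\}\le e^{-y^2/(3NV)}+R.$$

*If $\|X_1\|_\infty\le K$ almost surely, one may take $R=e^{-y/(21K)}$. For any $r>2$, one may take $R=C_rN\,\mathbb E\|X_1\|_\infty^r/y^r$, where $C_r$ depends only on $r$.*

**Theorem 9.** *Let $f(t)=t^p$ with $0<p<1$, and let Assumption 1 hold. There are $c,C,\epsilon_0>0$, depending only on $p$ and $V$, such that for $n\ge16$, $0<\gamma\le1/10$, $0<\epsilon\le\epsilon_0$ and $N^*$ as in (1),*

$$\mathrm{err}_f(n,N,\gamma)\le\epsilon\ \text{ if }N\ge CN^*,\qquad\mathrm{err}_f(n,N,\gamma)>\epsilon\ \text{ if }N\le cN^*.$$

*Proof.* Constants in this proof depend on $p$ and $V$. Let

$$E=\sqrt{\frac{\log(n/\gamma)}N}+\frac{(nN)^{1/3}}N+\frac{(nN/\gamma)^{p/2}}N.$$

Each term of $E$ equals $\epsilon$ when $N$ is the corresponding term of (1), and each decreases at least as fast as $N^{-1/2}$. It therefore suffices to show that $\mathrm{err}_f$ is always $\Omega(\min\{1,E\})$, and that it is $O(E)$ when $E\le1$. We use

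$$(2^p-1)\min\{u,u^p\}\le h_k(ku)=(1+u)^p-1\le\min\{u,u^p\}.\tag{10}$$

*Lower bound.* Lemma 4 gives the first term of $E$. It also gives a constant lower bound when $N<\ell$, so assume $N\ge\ell$.

If $N>n^2$, the second term is smaller than the first. Otherwise take $d=1$ and $k=\min\{N,\lfloor(nN)^{1/3}\rfloor\}\le n$. Then $M=1$ and $z_k(1)\ge k$, so $\Delta\ge(2^p-1)k/N$. Theorem 3 gives $\mathrm{err}_f=\Omega(\min\{1,(nN)^{1/3}/N\})$.

For the third term, take $B=1$ and unit weights. Put $q=4\gamma/((n-1)N)$, $x=\sqrt{V/q}$ and $h=h_1(x)$. By (10), $h=\Omega((nN/\gamma)^{p/2})$. Let $n-1$ independent items have value $1+x$ with probability $q$, and value $1$ otherwise. Let the last item have deterministic utility $1+h/(2N)$.

With probability at least $1-e^{-4\gamma}\ge2\gamma$, the value $1+x$ occurs in the sample. Then (SA) selects one of the random items, whose expected utility is $1+qh$. We have $qh\le h/(4N)$ and $qh\le qx\le\sqrt V$. So the loss is at least $h/(4N(1+\sqrt V))$, as required.

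*Upper bound.* Let $s_0=\max\{p,2/3\}$ and $P=(nN)^{s_0/2}/N\le E$. Given $(k,d)$, put

$$w=\frac1{1-s_0+ds_0}\in(0,1],\qquad s=dws_0=1-w(1-s_0)\in[p,1].$$

By concavity and (10), the term of $\Delta$ at $(k,d)$ is at most

$$\frac{kd}N\Big(\frac{z_k(d)}k\Big)^s=k^{w(1-3s_0/2)}\Big(\frac dN\Big)^{(1-w)/2}\Big[\Big(\frac dN\Big)^{1-s_0/2}(en)^{s_0/2}\Big]^w\le A^{1-w}(edP)^w.$$

Since $w\le3/(2d)$ and $ed\le e^d$, we get $\Delta\le e^{3/2}\max\{A,P\}$. Lemma 7 then gives $\mathbb EU=O(E)$.

Apply Lemma 8 with $r=2/p$ to the vectors $X_j=\big((a_j(S)^p-F(S))/|S|^p\big)_{S\ne\emptyset}$, for which $Z=NU$. Let $J=\max_i|a_{1i}-\mathbb E\tilde a_i|$. The inequality $|u^p-v^p|\le|u-v|^p$ gives $\|X_1\|_\infty\le J^p+\mathbb EJ^p$. Hence
$$\mathbb E\|X_1\|_\infty^r\le2^r\,\mathbb EJ^2\le2^rnV.$$
Taking $y$ to be a large constant times $\sqrt{N\log(1/\gamma)}+(nN/\gamma)^{p/2}$ shows that $U=O(E)$ with probability at least $1-\gamma$. Inequality (5) finishes the proof. $\square$

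**Remark 10.** Below the threshold, SAA does not preserve any constant ratio. Suppose $\ell\le N=o(n^{\max\{1/2,\,p/(2-p)\}})$. Taking $d=1$, with $k=N$ if $p\le2/3$ and $k=1$ otherwise, shows that $\Delta\to\infty$. Fix $\beta\in(0,1]$, and give the safe item in Lemma 5 utility $\beta f(k)\kappa\Delta/2$. By (3) and (4), with probability at least $3/4$ every $\beta$-approximate solution of (SA) has value $o(\mathrm{OPT})$.

The example with $B=1$ has finite support, only $n+1$ feasible sets, and utilities of variance at most $V$. For it, Theorem 3 of [1] prescribes $O(\epsilon^{-2}\log(n/\gamma))$ scenarios, which is too few. The large deviation estimate in that proof is valid only for $\epsilon$ below a threshold that depends on the distribution.

**Remark 11.** Theorem 3 also covers exponential and logarithmic utility.

(a) For $f(t)=(1-e^{-\lambda t})/(1-e^{-\lambda})$ we have $h_k\le1/(e^{\lambda k}-1)\le1/(\lambda k)$, so $\Delta\le A^2/\lambda$. For fixed $\lambda$ and at fixed confidence, the error of SAA is $\Theta(A)$. By Lemma 4, this is optimal among all methods.

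(b) For $f(t)=\log_2(1+t)$ we have $h_k(x)=\log(1+\frac x{k+1})/\log(k+1)$. Fix $0<\nu<1/2$, and let $N=\lceil n^\nu\rceil$ with $n\to\infty$. Then $\Delta\to\frac1{2\nu}-1$. Indeed, the term $(k,d)=(N,1)$ has this limit. Terms with $k\le N/\ell^3$ are $O(1/\ell)$. All other terms have $Mz_k(d)/k\le\ell^6\sqrt{en}/N$ and $\log k\ge(\nu-o(1))\log n$, so they are at most $\frac1{2\nu}-1+o(1)$. The error thus reaches a small fixed $\epsilon$ at $N=n^{1/2-\Theta(\epsilon)}$.

## 3. Increasing Submodular Maximization over a Knapsack

We now let $F$ be any nonnegative, strictly increasing submodular function, and consider

$$\max\{F(S)\mid b(S)\le B\},\tag{P}$$

still with $b_i\le B$ for all $i$. For an optimal set $S^*$, the *monotonicity parameter* of [1, Definition 5] is

$$\max_{i\notin S^*}\frac{F(S^*\cup\{i\})-F(\{i\})}{F(S^*)-F(\{i\})}.\tag{11}$$

We read a quotient with zero denominator as $+\infty$.

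**Theorem 12.** *Fix $\alpha>1$, and consider instances of (P) whose parameter is at least $\alpha$. The ratio $1-1/\max\{e,\alpha\}$ is attainable in polynomial time. No deterministic algorithm with polynomially many value queries attains a larger constant ratio. Attaining a larger constant ratio is NP-hard when $F$ is given explicitly as a coverage function plus a linear function.*

For every $\alpha>1$ we have $e^\alpha>\max\{e,\alpha\}$. Algorithm 1 of [1] with $K=\lceil e^\alpha\rceil$ makes polynomially many queries, so it cannot have the ratio $1-e^{-\alpha}$ stated in their Theorem 6. That proof assumes that the greedy run started from a particular subset of $S^*$ picks up an item attaining (11), which need not happen.

### 3.1. Proof of Theorem 12

Let $i$ attain (11). By submodularity and nonnegativity, the numerator is at most $F(S^*)$. Hence $F(\{i\})\ge(1-1/\alpha)F(S^*)$. Sviridenko's algorithm [17] has ratio $1-1/e$ for (P). The better of its output and the best singleton attains the stated ratio.

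For the lower bounds, consider maximizing a monotone submodular function $G$ with $G(\emptyset)=0$ subject to $|S|\le k$. No constant ratio above $1-1/e$ is attainable deterministically with polynomially many value queries [18]. Attaining one for coverage functions is NP-hard [19].

Suppose that an algorithm has ratio $\beta>1-1/\max\{e,\alpha\}$ on our instances. Fix rational numbers
$$0<\eta<\beta-(1-1/e),\qquad 1<r<\beta/(1-1/\alpha).$$
We may assume that $\mu=\max_iG(\{i\})$ is positive. Put $G'(S)=G(S)+\eta\mu|S|/k$. The optimal values $O$ and $O'$ of $G$ and $G'$ satisfy $\mu\le O\le O'\le(k+1)\mu$.

Give the original items weight one, add an item $0$ of weight $B=k$, and for $v>0$ define

$$F_v(S)=G'(S\setminus\{0\})+v\cdot\mathbf 1[0\in S].$$

This function is strictly increasing and submodular. Run the algorithm for each $v=\mu r^j$, $j\in\mathbb Z$, in the interval $[(1-1/\alpha)\mu,(k+1)\mu]$. Stop any run that exceeds its polynomial bound. There are $O(1+\log k)$ runs, and one of them has

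$$(1-1/\alpha)O'\le v<\beta O'.$$

In that run the optimal value is $O'$, and no optimal set contains item $0$. The quotient in (11) at $i=0$ equals $O'/(O'-v)\ge\alpha$, so the guarantee applies. Since $v<\beta O'$, the output is not $\{0\}$. It is therefore a set $S$ of at most $k$ original items with

$$G(S)\ge\beta O'-\eta\mu\ge(\beta-\eta)O.$$

Among the outputs that consist of at most $k$ original items, return the best under $G$. This has ratio $\beta-\eta>1-1/e$, which proves both lower bounds. $\square$

### 3.2. Combining clipped SAA and the greedy algorithm

We finish by showing that a small change to SAA attains the lower bound of Lemma 4. Let $\ell_\gamma=\log(en/\gamma)$ and $N\ge\ell_\gamma$. Draw $2N$ scenarios, and let $m_i$ be a median of the first $N$ values of item $i$. Clip the other $N$ scenarios with these centers and radius $\tau=\sqrt{N/\ell_\gamma}$. The result is again an instance of (SA). Its construction uses neither $f$ nor $V$.

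**Theorem 13.** *Let Assumption 1 hold, with $n\ge16$, $0<\gamma\le1/10$ and $N\ge\ell_\gamma$. With probability at least $1-\gamma$, every $\beta$-approximate solution $S$ of the clipped instance satisfies*

$$F(S)\ge\beta\big(1-C\sqrt{\ell_\gamma/N}\big)\,\mathrm{OPT},$$

*where $C$ depends only on $V$.*

*Proof.* A value lies farther than $6\sqrt V$ from its mean with probability at most $1/36$. At least half of $N$ independent values do so with probability at most $2^N36^{-N/2}=3^{-N}$. So, except with probability $n3^{-N}\le\gamma/2$, every $m_i$ is within $6\sqrt V$ of $\mathbb E\tilde a_i$. Condition on such centers. Then $\mathbb E(\tilde a_i-m_i)^2\le37V$.

By (2), $|F(S)-\bar F(S)|\le37Vf(|S|)/\tau$ for all $S$. By Lemma 6, $\mathbb E\bar U=O(A)$. The variables $(f(\bar a(S))-\bar F(S))/f(|S|)$ have variance at most $V$ and absolute value at most $2\tau$. By the bounded case of Lemma 8, with probability at least $1-\gamma/2$,

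$$\bar U\le2\,\mathbb E\bar U+\sqrt{\frac{3V\log(4/\gamma)}N}+\frac{42\,\tau\log(4/\gamma)}N=O\big(\sqrt{\ell_\gamma/N}\big).$$

Thus $|\bar F^N(S)-F(S)|\le\delta f(|S|)$ for all $S$, with $\delta=O(\sqrt{\ell_\gamma/N})$. As in (5), we obtain $F(S)\ge\beta(1+\delta)^{-2}\mathrm{OPT}\ge\beta(1-2\delta)\mathrm{OPT}$. $\square$

With Sviridenko's algorithm, Theorem 13 gives the ratio $1-1/e-\epsilon$ in polynomial time from $O(\epsilon^{-2}\log(n/\gamma))$ scenarios. With an exact solver it gives the ratio $1-\epsilon$. For fixed $f$ and $V$ and small $\epsilon$, Lemma 4 shows that no method attains the ratio $1-\epsilon$ with a sample of smaller order.
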